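\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eul}{\mathrm{e}}

\title[Limits of the moment method for heavy tails]{On the limits of the moment method for heavy-tailed distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\ge0$ have critical moment order $\alpha\in(0,\infty)$. We consider upper bounds on $\PP(X\ge t)$ which use only $N$ exact moments of freely chosen orders in $(0,\alpha)$, or only the moments of all these orders up to a relative error $\eul^{-N}$. For every such $X$ and all large $T$, the worst error factor on $[1,T]$ is at least $c\sqrt{\alpha\log(T)/N}$. For $N\le\alpha\log T$, this is optimal up to the absolute constant $c$. If $\EW[X^p]=O((\alpha-p)^{-\beta})$ and $N$ is fixed, the error is at least of order $\log t$ along a sequence. For an odd number of exact moments we find the best constant, which for $\beta=1$ is attained by the Pareto law. The results apply to multilinear chaos in symmetrized Pareto variables with $\alpha>2$.
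\end{abstract}

\maketitle

\section{Introduction}

For a Gaussian variable, Markov's inequality with the best exponent returns the true tail up to a rescaling of the level by a constant. Polynomial tails behave differently. If $X\sim\operatorname{Par}(\alpha,1)$, i.\,e., $\PP(X\ge t)=t^{-\alpha}$ for $t\ge1$, then $\EW[X^p]=\alpha/(\alpha-p)$ and
\begin{equation}\label{eq:pareto}
\inf_{0<p<\alpha}t^{-p}\,\EW[X^p]=\eul\alpha\log(t)\,\PP(X\ge t),\qquad t>\eul^{1/\alpha}.
\end{equation}

Buterus and Sambale \cite{BS} study this logarithmic error. They remove it under shape assumptions, such as log-convexity of $t^\alpha\PP(X\ge t)$. They also construct, for any $\rho<\min(\alpha,1)$, variables with $\EW[X^p]=O((\alpha-p)^{-1})$ whose tails reach $t^{-\alpha}\log^\rho t$ along a sequence. Their tail bounds for polynomial chaos are derived from $L^p$ estimates, and they ask whether finer $L^p$ estimates lead to finer tail bounds.

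Their examples concern bounds which are valid for a whole class of distributions, so two routes to an improvement remain. Moments might work well for some heavy-tailed law other than the Pareto law. One might also use exact values of moments, or very precise two-sided estimates, and exploit cancellations between them. In this note we determine how much can be gained in these ways.

Throughout, $X$ is a non-negative random variable of \emph{index}
\[
\alpha:=\sup\{p>0\colon\EW[X^p]<\infty\}\in(0,\infty).
\]
For $t\ge1$ and an integer $N\ge1$, let
\begin{align*}
M_N(t)&:=\inf_{p_1,\ldots,p_N\in(0,\alpha)}\ \sup\big\{\PP(Y\ge t)\colon\EW[Y^{p_k}]=\EW[X^{p_k}]\text{ for }k\le N\big\},\\
M_N^*(t)&:=\sup\big\{\PP(Y\ge t)\colon|\EW[Y^p]-\EW[X^p]|\le\eul^{-N}\EW[X^p]\text{ for all }p\in(0,\alpha)\big\},
\end{align*}
where $Y$ ranges over non-negative random variables. Thus $M_N(t)$ is the best tail bound which follows from $N$ exact moments, whose orders may depend on $X$ and $t$. Likewise, $M_N^*(t)$ is the best bound which follows from knowing all moments to relative accuracy $\eul^{-N}$. The \emph{errors}
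\[
R_N(t):=\frac{M_N(t)}{\PP(X\ge t)},\qquad R_N^*(t):=\frac{M_N^*(t)}{\PP(X\ge t)}
\]
are at least $1$ and non-increasing in $N$. Note that $M_1(t)=\inf_pt^{-p}\EW[X^p]$. Upper bounds on all moments cannot give more than this, since the variable which equals $t$ with probability $M_1(t)$ and $0$ otherwise has all its moments dominated by those of $X$.

Theorem \ref{thm:general} shows that for every $X$, all large $T$ and all $N$, the suprema of both errors over $[1,T]$ are at least $c\sqrt{\alpha\log(T)/N}$. Hence a bounded error on $[1,T]$ always requires at least of order $\log T$ exact moments, or a relative accuracy which is a negative power of $T$. Theorem \ref{thm:pareto} shows that under the moment growth considered in \cite{BS}, no fixed $N$ removes the full logarithm. In particular, if $X$ has index $\alpha$ and $\EW[X^p]=O((\alpha-p)^{-1})$, then
\[
\limsup_{t\to\infty}\frac{R_1(t)}{\log t}\ge\eul\alpha.
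\]
In this sense, \eqref{eq:pareto} is the \emph{best} case in that class. The Pareto law remains the best case for every odd number of exact moments. Matching examples are given in Section \ref{sec:examples}. In Section \ref{sec:chaos} we turn to polynomial chaos and to two questions from \cite{BS}.

For prescribed orders, the supremum in $M_N$ belongs to the Chebyshev--Markov theory \cite{Akh,KS}. Relations between moment growth and tails have also been studied for Grand Lebesgue spaces \cite{KOS}. The closest analytic results we know concern specific weights. They include pointwise inequalities for exponential sums with free exponents under Lebesgue measure \cite{BE} and, for imaginary exponents, under Gaussian and Laplace measures \cite{EMM}. Another one is the Freud--Korevaar remainder estimate in Karamata's theorem \cite[Ch.~VII]{Kor}, which rests on polynomial approximation, as does our treatment of $M_N^*$. For the Pareto law itself, an error of order $\log(t)/N$ is what these results lead one to expect. Our contribution is to give sharp lower bounds for \emph{every} law, with no regularity assumption.

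\section{The error of moment bounds for heavy-tailed distributions}

\subsection{Arbitrary heavy tails}

The first result only needs the index to be positive and finite.

\begin{theorem}\label{thm:general}
Let $X\ge0$ have index $\alpha\in(0,\infty)$, and let $T>1$ satisfy
\begin{equation}\label{eq:largeT}
\PP(X\ge T)\le T^{-\alpha/2}\,\PP(X>1).
\end{equation}
Then, for every $N\ge1$,
\[
\sup_{1\le t\le T}R_N(t)\ge\frac12\sqrt{\frac{\alpha\log T}{N}},\qquad
\sup_{1\le t\le T}R_N^*(t)\ge\frac1{180}\sqrt{\frac{\alpha\log T}{N}}.
\]
\end{theorem}

By Markov's inequality, \eqref{eq:largeT} holds for all large $T$. The supremum over $t$ cannot be omitted. For instance, let $X$ take the values $t_k=\exp(2^k)$ with probabilities proportional to $2^kt_k^{-\alpha}$. Then $\EW[X^p]=O((\alpha-p)^{-1})$, so that $M_1(t)=O(t^{-\alpha}\log t)$ and $R_1(t_k)$ is bounded.

The proof bounds $M_N$ and $M_N^*$ from below by reciprocals of two extremal functions, and then shows that these functions have small integrals with respect to any law. We work on the logarithmic scale. Let $\mu$ be the law of $\log X$ restricted to $[0,\infty)$. Its support is unbounded. Put
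\begin{gather*}
V(x):=-\log\PP(X>\eul^x),\qquad\Lambda(p):=\log\int\eul^{py}\,\dif\mu(y),\\
I(x):=\max_{0\le p\le\alpha}\,(px-\Lambda(p)),
\end{gather*}
where $\Lambda(\alpha)=\infty$ is allowed. By strict convexity of $\Lambda$, the maximizer is unique. Hence the convex function $I$ is continuously differentiable, $I'(x)\in[0,\alpha]$ is the maximizer, and every tangent line $\ell$ of $I$ satisfies $\int\eul^\ell\,\dif\mu=1$.

We always write $n:=\lfloor N/2\rfloor+1\le N$, and $Q$ denotes a non-zero real polynomial of degree less than $n$. Define
\[
\Phi_N(x):=\sup_{0\le p<\alpha}\ \sup_Q\ \frac{Q(x)^2\eul^{px}}{\int Q(y)^2\eul^{py}\,\dif\mu(y)}.
\]
Let $nc_0>0$ be the least eigenvalue of $(\int y^{i+j}\,\dif\mu)_{0\le i,j<n}$. For $p\ge0$ and $x\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crude}
\int Q(y)^2\eul^{py}\,\dif\mu(y)\ge\int Q^2\,\dif\mu\ge c_0\,x^{2-2n}Q(x)^2.
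\end{equation}

Next, let $\mathcal G$ be the set of all non-zero functions
\begin{equation}\label{eq:g}
g(y)=b_0+\sum_{p\in S}b_p\eul^{py},\qquad S\subset(0,\alpha)\text{ finite},\quad b_0,b_p\in\RR,
\end{equation}
which are non-negative on $\RR$. Such a function is positive for large $y$, so $\int g\,\dif\mu>0$. Define
\[
\|g\|_N:=\int g\,\dif\mu+\eul^{-N}\sum_{p\in S}|b_p|\eul^{\Lambda(p)},\qquad
\Phi_N^*(x):=\sup_{g\in\mathcal G}\frac{g(x)}{\|g\|_N}.
\]
Both $\sum_{p\in S}|b_p|\eul^{\Lambda(p)}$ and $|b_0|\eul^{\Lambda(0)}$ are at most $\eul^N\|g\|_N$. Therefore
\begin{equation}\label{eq:complex}
|g(z)|\le2\eul^{N+I(\operatorname{Re}z)}\|g\|_N,\qquad z\in\mathbb C.
\end{equation}

The functions $\Phi_N$ and $\Phi_N^*$ are positive and continuous, being suprema of families which are locally uniformly bounded and Lipschitz. For $\Phi_N$, this holds because the polynomials with $\int Q^2\,\dif\mu\le1$ have bounded coefficients. For $\Phi_N^*$, it follows from \eqref{eq:complex} and Cauchy's estimates.

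The first two lemmas use classical tools: duality for moment problems \cite{KS} and the sign-counting argument behind Descartes' rule \cite[Part~V]{PS}.

\begin{lemma}\label{lem:sums}
If $g\in\mathcal G$ has the form \eqref{eq:g} with $|S|\le N$, then $g(x)\le\Phi_N(x)\int g\,\dif\mu$ for all $x$.
\end{lemma}

\begin{proof}
For fixed $S$, the non-negative functions \eqref{eq:g} form a finite-dimensional closed convex cone containing no line. Such a cone is generated by its extreme rays, so we may assume that $g$ spans one of them. Let $m\le N+1$ be the number of non-zero terms of $g$, and let $[a,b]\subset[0,\alpha)$ be the convex hull of their exponents.

We claim that $g$ has at least $m-1$ real zeros, counted with multiplicity. Otherwise, some combination $h$ of the same $m$ exponentials, not proportional to $g$, vanishes at the zeros of $g$ to at least the same orders. Then $h/g$ is continuous on $\RR$ and has finite limits at $\pm\infty$. Hence $g\pm\varepsilon h\ge0$ for small $\varepsilon$, contradicting extremality.

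Say that a signed measure $\sigma$ on $[a,b]$ has at most $k$ sign changes if $[a,b]$ splits into at most $k+1$ intervals on each of which $\sigma$ has constant sign. Suppose that this holds with $k\ge1$ and that $F(y)=\int\eul^{qy}\,\dif\sigma(q)$ vanishes at $z\in\RR$. By Fubini's theorem,
\[
\frac{F(y)}{y-z}=\int_a^b\eul^{qy}\eul^{-qz}U(q)\,\dif q,\qquad U(q):=\int_{(q,b]}\eul^{rz}\,\dif\sigma(r).
\]
The measure $\eul^{rz}\dif\sigma(r)$ has total mass zero. If $U$ took non-zero values of alternating signs at $q_0<\dots<q_k$, this measure would give masses of alternating signs to the $k+2$ intervals $[a,q_0],(q_0,q_1],\ldots,(q_k,b]$, which is impossible. So $\eul^{-qz}U(q)\,\dif q$ has at most $k-1$ sign changes.

Starting from $g$, whose measure consists of $m$ atoms, we divide out $m-1$ zeros in this way. We obtain $g(y)=W(y)\prod_{j<m}(y-z_j)$, where $W(y)=\int\eul^{qy}\,\dif\pi(q)$ for a non-zero measure $\pi$ of constant sign on $[a,b]$. Since $g\ge0$, the measure $\pi$ is positive and the product equals $Q^2$ with $\deg Q=(m-1)/2<n$. Now $W$ is log-convex, and $p:=W'(x)/W(x)$ lies in $[a,b]$. Hence
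\[
g(y)\ge W(x)Q(y)^2\eul^{p(y-x)}
\]
for all $y$, with equality at $y=x$. Integration with respect to $\mu$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dual}
We have $M_N(\eul^x)\ge1/\Phi_N(x)$ for $x\ge0$. If $R_N(\eul^x)\le h(x)$ on an open interval $J\subset(0,\infty)$ for a continuous function $h$, then
\begin{equation}\label{eq:hazard}
\eul^V\le h\,\Phi_N\qquad\text{and}\qquad\dif V\le h\,\Phi_N\,\dif\mu\qquad\text{on }J.
\end{equation}
The same statements hold for $M_N^*$, $R_N^*$ and $\Phi_N^*$.
\end{lemma}

\begin{proof}
Let $(\delta,\Phi)$ be either $(0,\Phi_N)$ or $(\eul^{-N},\Phi_N^*)$. Fix $0<w<1/\Phi(x)$ and a finite set $S\subset(0,\alpha)$, with $|S|\le N$ in the first case. We claim that there is a finitely supported measure $\nu\ge0$ on $\RR$ such that
\[
w+\nu(\RR)=\mu(\RR),\qquad\Big|w\eul^{px}+\int\eul^{py}\,\dif\nu(y)-\eul^{\Lambda(p)}\Big|\le\delta\eul^{\Lambda(p)}\quad(p\in S).
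\]
These conditions ask that the vector $(\int\eul^{py}\,\dif\nu)_{p\in S\cup\{0\}}$ lie in a certain box. If there is no such $\nu$, a hyperplane weakly separates this box from the convex cone of all such vectors. This gives $g\in\mathcal G$ of the form \eqref{eq:g} with
\[
\int g\,\dif\mu+\delta\sum_{p\in S}|b_p|\eul^{\Lambda(p)}\le w\,g(x).
\]
As $w\Phi(x)<1$, this contradicts Lemma \ref{lem:sums} in the first case and the definition of $\Phi_N^*$ in the second. The claim follows.

Define the law of $Y_S$ as the law of $X$ restricted to $[0,1)$ plus the image of $w\delta_x+\nu$ under the exponential map. Then $\PP(Y_S\ge\eul^x)\ge w$ and $|\EW[Y_S^p]-\EW[X^p]|\le\delta\,\EW[X^p]$ for $p\in S$. In the first case, this shows $M_N(\eul^x)\ge w$.

In the second case, let $S$ increase to the set of all rationals in $(0,\alpha)$. The moments of each order $p<\alpha$ stay bounded. Hence a subsequence of $Y_S$ converges in law, and with all these moments, to some $Y$. We have $\PP(Y\ge\eul^x)\ge w$, and the moment inequalities extend from rational to all $p\in(0,\alpha)$ by continuity. Thus $M_N^*(\eul^x)\ge w$.

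Finally, the assumption on $J$ gives $1\le h(x)\Phi(x)\PP(X\ge\eul^x)$. Taking limits from the right yields $\eul^V\le h\Phi$. It remains to note that $\dif V\le\eul^V\dif\mu$ on $(0,\infty)$. Indeed, $\dif\mu=-\dif(\eul^{-V})$, so the continuous parts of both sides agree, while at a jump of size $\Delta V$ we have $\eul^{V(x)}\mu(\{x\})=\eul^{\Delta V}-1\ge\Delta V$.
\end{proof}

The next lemma is the main step for exact moments. We follow the orthogonal polynomials of $\eul^{py}\dif\mu(y)$ as $p$ varies, which is the deformation used to solve the Toda lattice \cite{Mos}. For $n=1$, the left-hand side below is a Shtarkov integral, and the proof compares it with a Jeffreys integral; see \cite{GH} for a comparison of this kind.

\begin{lemma}\label{lem:exact}
For every $L>0$,
\[
\int_{[0,L]}\Phi_N\,\dif\mu\le n+\frac12\sqrt{n\alpha L}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $\mu$ to $[0,L]$. If its support has at most $n$ points, the claim follows from $\Phi_N(x)\mu(\{x\})\le1$. Otherwise, let $\varphi_0,\ldots,\varphi_n$ be the orthonormal polynomials of $\dif\nu_p(y):=\eul^{py}\dif\nu(y)$ with positive leading coefficients. Put
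\[
K_p(x,y):=\sum_{k<n}\varphi_k(x)\varphi_k(y),\qquad\rho_p(x):=\eul^{px}K_p(x,x).
\]
Then $\int\rho_p\,\dif\nu=n$. Since $Q(x)^2\le K_p(x,x)\int Q^2\,\dif\nu_p$, we have $\Phi_N\le\sup_{0\le p<\alpha}\rho_p$.

Write $K_p(x,y)=v(x)^\top G_p^{-1}v(y)$, where $v(x)=(1,x,\ldots,x^{n-1})^\top$ and $G_p=\int vv^\top\dif\nu_p$. Differentiating the inverse gives $\partial_pK_p(x,x)=-\int yK_p(x,y)^2\,\dif\nu_p(y)$. The Christoffel--Darboux formula \cite[Theorem 3.2.2]{Sze} states that
\[
(x-y)K_p(x,y)=a_p\big(\varphi_n(x)\varphi_{n-1}(y)-\varphi_{n-1}(x)\varphi_n(y)\big),
\]
where $a_p=\int y\,\varphi_n(y)\varphi_{n-1}(y)\,\dif\nu_p(y)>0$. The kernel $K_p$ reproduces $\varphi_{n-1}$ and annihilates $\varphi_n$. Hence
\begin{equation}\label{eq:flow}
\partial_p\rho_p(x)=\eul^{px}\int(x-y)K_p(x,y)^2\,\dif\nu_p(y)=a_p\,\eul^{px}\varphi_n(x)\varphi_{n-1}(x).
\end{equation}
By orthonormality and the definition of $a_p$, this implies
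\[
\int(\partial_p\rho_p)_+\,\dif\nu=\frac{a_p}2\int|\varphi_n\varphi_{n-1}|\,\dif\nu_p\le\frac{a_p}2,\qquad
\frac{\dif}{\dif p}\int x\rho_p(x)\,\dif\nu(x)=a_p^2.
\]
The integral $\int x\rho_p\,\dif\nu$ always lies in $[0,nL]$, so $\int_0^\alpha a_p^2\,\dif p\le nL$. Using $\sup_p\rho_p\le\rho_0+\int_0^\alpha(\partial_p\rho_p)_+\,\dif p$, we conclude that
\[
\int\Phi_N\,\dif\nu\le n+\frac12\int_0^\alpha a_p\,\dif p\le n+\frac12\sqrt{n\alpha L}.\qedhere
\]
\end{proof}

For approximate moments, the number of terms of $g$ is unrestricted. However, \eqref{eq:complex} makes $g$ locally close to a space of dimension $O(N)$. On such a space we use an Auerbach basis, a standard device for bounding integrals of this type, cf.\ \cite{LS}.

\begin{lemma}\label{lem:approx}
Let $a<b$ and $\Delta:=I'(2b-a)-I'(2a-b)\le\alpha$. Then
\[
\int_{[a,b]}\Phi_N^*\,\dif\mu\le15N+75\sqrt{N(b-a)\Delta}.
\]
\end{lemma}

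\begin{proof}
Call $J=[y_0-r,y_0+r]$ \emph{good} if $r\,(I'(y_0+3r)-I'(y_0-3r))\le N$, and \emph{bad} otherwise. We first show that a good interval contributes at most $15N$.

Let $\ell$ be the tangent line of $I$ at $y_0$, so that $I-\ell\le3N$ on $[y_0-3r,y_0+3r]$. Take $g\in\mathcal G$ with $\|g\|_N=1$. By \eqref{eq:complex}, the entire function $g\eul^{-\ell}$ is bounded by $2\eul^{4N}$ on the disc $|z-y_0|\le3r$. Let $P$ be its Taylor polynomial of degree $5N-1$ at $y_0$. On $J$, Cauchy's estimates give
\[
|g\eul^{-\ell}-P|\le2\eul^{4N}\sum_{k\ge5N}3^{-k}\le1.
\]
Thus $0\le g\le(P+1)\eul^\ell\le g+2\eul^\ell$ on $J$. Let $\nu$ be the restriction of $\eul^\ell\dif\mu$ to $J$. As $\int\eul^\ell\,\dif\mu=1$, we get $\|P+1\|_{L^1(\nu)}\le3$.

Consider the polynomials of degree less than $5N$ as functions on the support of $\nu$, normed by $L^1(\nu)$. By Auerbach's lemma, this space has a basis $(u_i)$ of at most $5N$ unit vectors whose coordinate functionals have norm one. Hence $g\le3\eul^\ell\sum_i|u_i|$ on the support of $\nu$. The right-hand side does not depend on $g$, so $\int_J\Phi_N^*\,\dif\mu\le15N$.

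Now start from $[a,b]$ and keep bisecting bad intervals. There are at most $(b-a)/(2r)$ intervals of half-length $r$. Their triples lie in $[2a-b,2b-a]$ and, apart from endpoints, cover no point more than three times. So at most $3\Delta r/N$ of them are bad. Summing two geometric series, we see that the total number of bad intervals is at most
\[
\sum_{r=2^{-j}(b-a),\ j\ge1}\min\Big(\frac{b-a}{2r},\frac{3\Delta r}N\Big)\le4\sqrt{\frac{3(b-a)\Delta}{2N}}\le5\sqrt{\frac{(b-a)\Delta}N}.
\]
Each bisection adds one interval. We therefore end with at most $1+5\sqrt{(b-a)\Delta/N}$ good intervals covering $[a,b]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $L:=\log T$, $z:=\sqrt{\alpha L/N}$ and $H:=\sup_{1\le t\le T}R_N(t)$. By \eqref{eq:largeT}, \eqref{eq:hazard} and Lemma \ref{lem:exact},
\[
\frac{\alpha L}2\le\log\frac{\PP(X>1)}{\PP(X\ge T)}=\int_{(0,L)}\dif V\le H\Big(N+\frac12\sqrt{N\alpha L}\Big).
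\]
Hence $H\ge z^2/(2+z)$, which is at least $z/2$ if $z\ge2$. If $z<2$, use $H\ge1$. For $R_N^*$, Lemma \ref{lem:approx} gives the lower bound $z^2/(30+150z)$ in the same way. This is at least $z/180$ if $z\ge1$, and the case $z<1$ is again trivial.
\end{proof}

\subsection{Pareto-type moments}

We now assume, as in \cite[Section 3.1]{BS}, that for some $\beta>0$ and $C<\infty$,
\begin{equation}\label{eq:growth}
\EW[X^p]\le C(\alpha-p)^{-\beta},\qquad0<p<\alpha.
\end{equation}
The best constant will be expressed through
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa_n(\beta)&:=\max_{u>0}\ \max_Q\ \frac{u^\beta\eul^{-u}Q(u)^2}{\int_0^\infty Q(y)^2y^{\beta-1}\eul^{-y}\,\dif y}\\
&\phantom{:}=\max_{u>0}\ u^\beta\eul^{-u}\sum_{k=0}^{n-1}\frac{k!}{\Gamma(k+\beta)}L_k^{(\beta-1)}(u)^2,
\end{split}
\end{equation}
where $L_k^{(\beta-1)}$ are the Laguerre polynomials. The function $\kappa_n$ is continuous, and $\kappa_1(\beta)=(\beta/\eul)^\beta/\Gamma(\beta)$. In particular, $\kappa_1(1)=1/\eul$.

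\begin{theorem}\label{thm:pareto}
Let $X\ge0$ have index $\alpha\in(0,\infty)$ and satisfy \eqref{eq:growth}. Then, for every $N\ge1$ and $n=\lfloor N/2\rfloor+1$,
\begin{align}
\limsup_{t\to\infty}\frac{R_N(t)}{\log t}&\ge\frac\alpha{\kappa_n(\beta)}\ge\frac{2\alpha}{\sqrt{n(n+\beta-1)}},\label{eq:sharp}\\
\limsup_{t\to\infty}\frac{R_N^*(t)}{\log t}&\ge\frac\alpha{300\sqrt{N(N+\beta)}}.\label{eq:sharpstar}
\end{align}
\end{theorem}

For odd $N$, the constant $\alpha/\kappa_n(\beta)$ is attained, see Proposition \ref{prop:equality}. To obtain it, we use a minimum principle in place of averaging: a smaller error would force the moments to grow faster than \eqref{eq:growth} allows.

\begin{proof}
Suppose that the first inequality in \eqref{eq:sharp} fails. Then there are $A>0$ with $A\kappa_n(\beta)<\alpha$ and $x_*\ge1$ such that $R_N(\eul^x)\le Ax$ for $x>x_*$. Choose $\gamma>\beta$ and $\theta>1$ with $\theta A\kappa_n(\gamma)<\alpha$. Write
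\[
\lambda(x):=\frac1{\Phi_N(x)}=\inf\Big\{\int Q(y)^2\eul^{p(y-x)}\,\dif\mu(y)\colon0\le p<\alpha,\ Q(x)=1\Big\}.
\]
By \eqref{eq:crude} and \eqref{eq:hazard}, on $(x_*,\infty)$ we have
\begin{equation}\label{eq:lambda}
c_0x^{2-2n}\eul^{-\alpha x}\le\lambda(x)\le Ax\,\eul^{-V(x)},\qquad\dif\mu(x)\ge\frac{\lambda(x)}{Ax}\,\dif V(x).
\end{equation}
Thus $\limsup V(x)/x\le\alpha$. Markov's inequality gives $\liminf V(x)/x\ge\alpha$, so $V(x)\sim\alpha x$.

For every $\tau>0$, integration by parts now yields $\int_{(x_*,x]}y^{\tau-1}\,\dif V(y)\sim\alpha x^\tau/\tau$. A second integration by parts gives
\[
\lim_{s\downarrow0}s^\tau\int_{(x_*,\infty)}y^{\tau-1}\eul^{-sy}\,\dif V(y)=\alpha\Gamma(\tau).
\]
So the Gram matrix of $1,sy,\ldots,(sy)^{n-1}$ for the measure $s^\gamma y^{\gamma-1}\eul^{-sy}\dif V(y)$ on $(x_*,\infty)$ converges to the positive definite matrix $\alpha(\Gamma(\gamma+i+j))_{0\le i,j<n}$. Since $\theta A\kappa_n(\gamma)<\alpha$, there is $s_0>0$ such that for all $s\in(0,s_0]$, all $Q$ and all $x>0$,
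\begin{equation}\label{eq:compare}
\begin{split}
\int_{(x_*,\infty)}Q(y)^2y^{\gamma-1}\eul^{-sy}\,\dif V(y)&\ge\theta A\kappa_n(\gamma)\int_0^\infty Q(y)^2y^{\gamma-1}\eul^{-sy}\,\dif y\\
&\ge\theta A\,Q(x)^2x^\gamma\eul^{-sx}.
\end{split}
\end{equation}
The last step is \eqref{eq:kappa} with $u=sx$.

For $\varepsilon>0$, put
\[
m_\varepsilon:=\inf_{x>x_*}x^{-\gamma}\eul^{(\alpha+\varepsilon)x}\lambda(x).
\]
By \eqref{eq:lambda}, $0<m_\varepsilon<\infty$. With $s:=\alpha+\varepsilon-p$, the number $m_\varepsilon$ is the infimum of
\begin{equation}\label{eq:quantity}
x^{-\gamma}\eul^{sx}\int Q(y)^2\eul^{py}\,\dif\mu(y)
\end{equation}
over $x>x_*$, $0\le p<\alpha$ and $Q(x)=1$. Again by \eqref{eq:lambda},
\[
\eul^{py}\,\dif\mu(y)\ge\frac{m_\varepsilon}A\,y^{\gamma-1}\eul^{-sy}\,\dif V(y)\qquad\text{on }(x_*,\infty).
\]
If $s\le s_0$, then \eqref{eq:compare} shows that \eqref{eq:quantity} is at least $\theta m_\varepsilon$. If $s>s_0$, then \eqref{eq:crude} shows that it is at least
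\[
c_1:=c_0\inf_{x\ge1}x^{2-2n-\gamma}\eul^{s_0x}>0.
\]
Hence $m_\varepsilon\ge\min(\theta m_\varepsilon,c_1)$, which forces $m_\varepsilon\ge c_1$. As $c_1$ does not depend on $\varepsilon$, we obtain $\lambda(x)\ge c_1x^\gamma\eul^{-\alpha x}$ for all $x>x_*$. On the other hand, taking $Q=1$ and $p=\alpha-1/x$ and using \eqref{eq:growth} gives $\lambda(x)\le\eul Cx^\beta\eul^{-\alpha x}$ for large $x$. This contradicts $\gamma>\beta$.

For the second inequality in \eqref{eq:sharp}, let $\varphi_k$ be the orthonormal polynomials of $u^{\beta-1}\eul^{-u}\dif u$ on $(0,\infty)$, and put $\omega(u):=u^{\beta-1}\eul^{-u}\sum_{k<n}\varphi_k(u)^2$. The computation \eqref{eq:flow} also applies to $\dif\nu=y^{\beta-1}\dif y$ and $p=-s<0$. Here $x^{\beta-1}\rho_{-s}(x)=s\,\omega(sx)$ by scaling, and the Laguerre recurrence gives $a_{-1}=\sqrt{n(n+\beta-1)}$. Differentiating at $s=1$, we recover the known identity (cf.\ \cite{HT})
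\[
(u\,\omega(u))'=-\sqrt{n(n+\beta-1)}\,\varphi_n(u)\varphi_{n-1}(u)\,u^{\beta-1}\eul^{-u}.
\]
The function $u\,\omega(u)$ vanishes at $0$ and $\infty$. Its maximum $\kappa_n(\beta)$ is therefore at most half its total variation, and so at most $\frac12\sqrt{n(n+\beta-1)}$.

To prove \eqref{eq:sharpstar}, suppose that $R_N^*(\eul^x)\le Ax$ for $x>x_*\ge1$. We apply Lemma \ref{lem:approx} to the intervals $[x_j,x_{j+1}]$ with $x_j:=(3/2)^j$. The corresponding increments satisfy $\Delta_j\le\alpha-I'(x_j/2)$. Since $\alpha-I'$ is non-negative and non-increasing,
\[
\sum_{j=0}^{k-1}(x_{j+1}-x_j)\Delta_j\le3\sum_{j=0}^{k-1}\int_{x_j/3}^{x_j/2}(\alpha-I'(y))\,\dif y\le3\big(\alpha x_k-I(x_k)+I(0)\big).
\]
By \eqref{eq:growth}, $I(x)\ge\alpha x-\beta\log x-O(1)$, so the right-hand side is at most $2\beta k$ for large $k$. From \eqref{eq:hazard} and the Cauchy--Schwarz inequality, we get
\[
\int_{(x_*,x_k]}\frac{\dif V(x)}x\le A\int_{[1,x_k]}\Phi_N^*\,\dif\mu\le Ak\big(15N+75\sqrt{2\beta N}\big)\le108\,Ak\sqrt{N(N+\beta)}.
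\]
As $\liminf V(x)/x\ge\alpha$, integration by parts shows that the left-hand side is at least $(\alpha-o(1))\,k\log(3/2)$. Letting $k\to\infty$ proves \eqref{eq:sharpstar}.
\end{proof}

\subsection{Examples}\label{sec:examples}

We now show that the lower bounds are sharp. Suppose that $g(y)=\sum_kb_k\eul^{p_ky}$, with $p_k\in(0,\alpha)$, is non-negative on $\RR$ and at least $1$ on $[x,\infty)$. Then $\PP(Y\ge\eul^x)\le\sum_kb_k\EW[Y^{p_k}]$ for every $Y\ge0$. Consequently,
\begin{equation}\label{eq:test}
\begin{split}
M_N(\eul^x)&\le\EW[g(\log X)]\qquad\text{if $g$ has at most $N$ terms},\\
M_N^*(\eul^x)&\le\EW[g(\log X)]+\eul^{-N}\sum_k|b_k|\,\EW[X^{p_k}].
\end{split}
\end{equation}

\begin{proposition}\label{prop:equality}
Suppose that $\PP(X\ge t)\sim c\,t^{-\alpha}\log^{\beta-1}t$ as $t\to\infty$, where $\alpha,\beta,c>0$. Then $X$ has index $\alpha$ and satisfies \eqref{eq:growth}. For every odd $N=2n-1$,
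\[
\limsup_{t\to\infty}\frac{R_N(t)}{\log t}=\frac\alpha{\kappa_n(\beta)}.
\]
\end{proposition}

\begin{proof}
The first assertion follows by integrating the tail. By Theorem \ref{thm:pareto}, it remains to prove the upper bound. Let $(u_0,Q)$ attain the maximum in \eqref{eq:kappa}. For $\eta>0$, put
\[
\psi(u):=\Big(Q\Big(\frac{1-\eul^{-\eta u}}\eta\Big)^2+\eta\Big)\eul^{-u}.
\]
This function is positive on $\RR$, and $\psi$ and $\psi'/\psi$ are bounded on $[0,\infty)$. It is a linear combination of the $N$ functions $\eul^{-(1+k\eta)u}$, $0\le k\le2n-2$.

Let $x\to\infty$, $s:=u_0/x$ and $g(y):=\eul^{\alpha y}\psi(sy)$. For large $x$, the exponents of $g$ lie in $(0,\alpha)$. Moreover, $g=O(1)$ uniformly on $(-\infty,0]$, and $g'=(\alpha+O(s))g>0$ uniformly on $[0,\infty)$. Therefore
\[
\EW[g(\log X)]=O(1)+\int_0^\infty g'(y)\,\PP(X\ge\eul^y)\,\dif y\sim c\,\alpha s^{-\beta}\int_0^\infty\psi(u)u^{\beta-1}\,\dif u.
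\]
Applying \eqref{eq:test} to $g/g(x)$ and dividing by $\PP(X\ge\eul^x)$, we obtain
\[
\limsup_{x\to\infty}\frac{R_N(\eul^x)}x\le\frac{\alpha\int_0^\infty\psi(u)u^{\beta-1}\,\dif u}{u_0^\beta\,\psi(u_0)}.
\]
As $\eta\downarrow0$, the right-hand side tends to $\alpha/\kappa_n(\beta)$ by dominated convergence.
\end{proof}

The remaining examples are uniform in $N$. Write $\bar R_N:=\max(R_N,R_N^*)$.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that the following holds for every $\alpha>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $T>1$, there is $X$ of index $\alpha$ satisfying \eqref{eq:largeT} such that
\[
\bar R_N(t)\le C\max\Big(1,\sqrt{\frac{\alpha\log T}N}\Big)\qquad\text{for all }1\le t\le T,\ N\ge1.
\]
\item For every $\varepsilon\in(0,1)$, there is $X$ of index $\alpha$ with regularly varying tails such that
\[
\bar R_N(t)\le C\max\Big(1,\sqrt{\frac{\alpha(1+\log t)^{1+\varepsilon}}{\varepsilon N}}\Big)\qquad\text{for all }t\ge1,\ N\ge1.
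\]
\item If $X\sim\operatorname{Par}(\alpha,1)$, then $\bar R_N(t)\le C\max(1,\alpha\log(t)/N)$ for all $t\ge1$ and $N\ge1$.
\end{enumerate}
\end{proposition}

Part (a) matches Theorem \ref{thm:general} in $\alpha$, $N$ and $T$ simultaneously, given that the errors are at least $1$. Part (b) shows that a single law comes close to this at all levels. In particular, \eqref{eq:growth} cannot be dropped from Theorem \ref{thm:pareto}. Part (c) shows that the order $1/N$ in \eqref{eq:sharp} and \eqref{eq:sharpstar} is correct for $\beta=1$. All three parts follow from one test function.

\begin{lemma}\label{lem:upper}
Let $V$ be convex and continuously differentiable on $[0,\infty)$, with $V(0)=0$, $V'\ge\alpha/2$ and $V'(y)\to\alpha$ as $y\to\infty$. Let $x\ge0$ and $s>0$, and let $m\ge1$ be odd with $ms\le\alpha/4$. Suppose that
\begin{equation}\label{eq:D}
D(u):=V(x+u)-V(x)-V'(x)u\ge2ms|u|\qquad\text{for }-x\le u<-1/s.
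\end{equation}
If $m=1$ or $8m\le N$, then $\bar R_N(\eul^x)\le30\alpha/(ms)$.
\end{lemma}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial of degree $m$. As $m$ is odd,
\[
B:=-T_m(\pm\mathrm i/m)^2=\sinh^2\big(m\operatorname{arsinh}(1/m)\big)\in[1,\sinh^21].
\]
Hence $G(v):=(B+T_m(v)^2)/(1+m^2v^2)$ is a polynomial of degree $2m-2$. With $q:=V'(x)$, define
\[
g(x+u):=\eul^{(q-s)u}G(v(u))=\sum_{k=1}^{2m-1}d_k\eul^{(q-ks)u},\qquad v(u):=\frac{1-\eul^{-su}}2.
\]
Since $2ms\le q\le\alpha$, all exponents lie in $(0,\alpha)$. The function $g$ is positive. For $u\ge0$, we have $\eul^{(q-s)u}\ge\eul^{msu}\ge1+m^2v(u)^2$, so $g\ge1$ on $[x,\infty)$.

The density of $\log X$ at $x+u\ge0$ is at most $\alpha\eul^{-V(x)-qu-D(u)}$, and $D\ge0$ by convexity. If $u\ge-1/s$, then $|v(u)|\le1$, so $|T_m(v(u))|\le1$. If $u<-1/s$, then $|T_m(v(u))|\le\max(1,2|v(u)|)^m\le\eul^{ms|u|}$. In view of \eqref{eq:D},
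\[
\eul^{V(x)}\EW[g(\log X)]\le\alpha(B+1)\int_{-x}^\infty\frac{\eul^{-su}\,\dif u}{1+m^2v(u)^2}\le\frac{2\pi\alpha\cosh^21}{ms}\le\frac{15\alpha}{ms}.
\]
By \eqref{eq:test}, this proves the bound for $R_N$. It also proves the bound for $R_N^*$ when $m=1$, since $g$ then has a single positive term.

Let $8m\le N$. On the circle $|v|=2$, we have $|T_m(v)|\le5^m$ and $|1+m^2v^2|\ge3$. Hence $|G|\le25^m$ on the disc $|v|\le2$, and Cauchy's estimates for $w\mapsto G((1-w)/2)$ give $|d_k|\le25^m$. Splitting the integral at $-1/s$ and $0$ and using \eqref{eq:D}, we get
\[
\eul^{V(x)}\EW\big[\eul^{(q-ks)(\log X-x)}\big]\le\alpha\int_{-x}^\infty\eul^{-D(u)-ksu}\,\dif u\le\frac{\alpha(2+\eul^{2m})}s
\]
for $1\le k\le2m-1$. Since $2m^2\,25^m(2+\eul^{2m})\le\eul^{8m}\le\eul^N$, the additional term in \eqref{eq:test} contributes at most $\alpha/(ms)$ to $R_N^*(\eul^x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
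We specify $X\ge1$ through $V'$, with $V(0)=0$, and write $x=\log t$. In (a), put $L:=\log T$ and $V'(y):=\frac\alpha2(1+\min(y/L,1))$. In (b), put $V'(y):=\alpha-\frac\alpha2(1+y)^{-\varepsilon}$ and $L:=(1+x)^{1+\varepsilon}/\varepsilon$. In both cases $X$ has index $\alpha$, its tails are regularly varying, and \eqref{eq:largeT} holds. Moreover, $x\le L$ and $D(u)\ge\alpha u^2/(4L)$ for $-x\le u\le0$.

If $\alpha L<2$, then $\bar R_N(t)\le1/\PP(X\ge t)\le\eul^2$. Otherwise, let $m$ be the largest odd integer not exceeding $\min(\max(1,N/8),\alpha L/2)$, so that $m\ge\min(N,\alpha L)/24$. With $s:=\sqrt{\alpha/(8mL)}$, Lemma \ref{lem:upper} applies and gives $\bar R_N(t)\le30\sqrt{8\alpha L/m}$. This proves (a) and (b).

In (c), the case $\alpha x<4$ is trivial in the same way. Otherwise, take $s:=1/x$, which makes \eqref{eq:D} void, and let $m$ be the largest odd integer not exceeding $\min(\max(1,N/8),\alpha x/4)$. Then $m\ge\min(N,\alpha x)/24$ and $\bar R_N(t)\le30\alpha x/m$.
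\end{proof}

\section{Consequences for polynomial chaos}\label{sec:chaos}

\subsection{Results}

Let $X_1,X_2,\ldots$ be independent and symmetric, with $|X_i|\sim\operatorname{Par}(\alpha,1)$ and $\alpha>2$. Let
\[
f=\sum_{1\le i_1<\dots<i_d\le k}a_{i_1\ldots i_d}X_{i_1}\cdots X_{i_d}.
\]
By \cite[Proposition 6]{BS}, we have $\EW[|f|^p]=O((\alpha-p)^{-d})$ as $p\uparrow\alpha$. The tail bound of that proposition is deduced from this by Markov's inequality. Whatever the coefficients are, sharper moment estimates cannot remove the logarithmic loss in this step.

\begin{proposition}\label{prop:chaos}
Suppose that not all coefficients of $f$ vanish. Then $|f|$ has index $\alpha$, and for every $N\ge1$ and $n=\lfloor N/2\rfloor+1$, its errors satisfy
\[
\limsup_{t\to\infty}\frac{R_N(t)}{\log t}\ge\frac\alpha{\kappa_n(d)},\qquad
\limsup_{t\to\infty}\frac{R_N^*(t)}{\log t}\ge\frac\alpha{300\sqrt{N(N+d)}}.
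\]
For odd $N$, the first bound is attained by $f=X_1\cdots X_d$.
\end{proposition}

For $N=1$, the first constant is $\alpha(d-1)!\,(\eul/d)^d$. The proposition concerns arguments which use only moments of $|f|$. It does not restrict arguments which return to the independent variables, for instance by truncating them.

\begin{proof}
If $a_{i_1\ldots i_d}\ne0$, then $\EW[f\mid X_{i_1},\ldots,X_{i_d}]=a_{i_1\ldots i_d}X_{i_1}\cdots X_{i_d}$. Jensen's inequality gives $\EW[|f|^\alpha]=\infty$. So $|f|$ has index $\alpha$, and Theorem \ref{thm:pareto} applies with $\beta=d$. Since $\log|X_1\cdots X_d|$ has a Gamma distribution with shape $d$ and rate $\alpha$, the last claim follows from Proposition \ref{prop:equality}.
\end{proof}

\subsection{Discussion and open questions}

Two questions in \cite[Section 3.2]{BS} concern tail bounds with several regimes. For these, our elementary estimates already suffice. Lemma \ref{lem:dual}, combined with \eqref{eq:crude} and \eqref{eq:complex}, gives
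\begin{equation}\label{eq:floor}
M_N(t)\ge c_0\,t^{-\alpha}\log^{-N}t,\qquad M_N^*(t)\ge\tfrac12\eul^{-N}\PP(X\ge1)\,t^{-\alpha}
\end{equation}
for $t\ge\eul$. Here $nc_0$ is at least the least eigenvalue of $(\int_{[0,1]}y^{i+j}\,\dif\mu)_{0\le i,j<n}$.

The first question is whether the Fuk--Nagaev inequality can be derived from $L^p$ bounds. Take $X=k^{-1/2}|X_1+\dots+X_k|$ and fix $N$. By the central limit theorem, $c_0$ and $\PP(X\ge1)$ stay bounded away from zero as $k\to\infty$. Thus \eqref{eq:floor} holds uniformly for large $k$, whereas the Fuk--Nagaev bound converges to a sub-Gaussian function of $t$. So the inequality follows neither from a fixed number of exact moments of $X$ nor from all its moments at a fixed accuracy.

The second question concerns the tails $\PP(X\ge t)=\max(t^{-2\alpha},a^\alpha t^{-\alpha})$, $t\ge1$, where $0<a<1$. It asks whether they can be recovered from the moments up to a logarithmic factor. With constants independent of $a$, they cannot. For $a\le1/\eul$, the restriction of $\mu$ to $[0,1]$ does not depend on $a$, so \eqref{eq:floor} is uniform in $a$. At $t=1/a$ the true tail is $t^{-2\alpha}$. Both errors are therefore at least $c_{N,\alpha}\,t^\alpha\log^{-N}t$ there.

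We have not determined the best constants in Theorem \ref{thm:general}. For even $N$, our results only place the best constant in \eqref{eq:sharp} between $\alpha/\kappa_{N/2+1}(\beta)$ and $\alpha/\kappa_{N/2}(\beta)$. Finally, we have treated the two kinds of information separately. We do not know whether the lower bound of Theorem \ref{thm:general} persists when $N$ moments are known exactly and all others are known to relative accuracy $\eul^{-N}$.

\end{document}
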